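# LADDERS, AMENABILITY AND THE GLOBAL MARKOV PROPERTY OVER INFINITE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global Markov property of Gibbs fields with finite state spaces and strictly positive weights over countable, locally finite graphs. The conditional independences common to all extremal Gibbs fields are determined exactly. A percolation criterion does the same for bounded interactions over graphs of bounded degree. When unbounded interactions are allowed, extremality, or equally uniqueness, forces the global property precisely over the graphs without a ladder. We then consider interactions invariant under a countable group acting freely with finitely many orbits. Uniqueness forces the Markov property across invariant separators, over all such graphs, if and only if the group is amenable. Every non-amenable group, and every group with a free subsemigroup of rank two, has such a graph with an invariant interaction whose only Gibbs field is finitely dependent and not globally Markov.

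GIBBS FIELDS, GLOBAL MARKOV PROPERTY, CONDITIONAL INDEPENDENCE, PERCOLATION, AMENABLE GROUPS

**1. Introduction.** Matúš (1992) proved that the local and global Markov properties over a finite graph coincide exactly when the graph has no induced subgraph consisting of two disjoint edges. For positive distributions the Hammersley–Clifford theorem removes this obstruction. Over infinite graphs positivity no longer suffices. The positive locally Markov fields are the Gibbs fields, and their defining equations concern finite regions only.

The global property is known under Dobrushin's uniqueness condition and for the maximal and minimal states of attractive systems [Föllmer (1980), Goldstein (1980), Albeverio, Høegh-Krohn and Olsen (1981)]. It holds for extremal Gibbs fields over trees [cf. Georgii (1988), Chapter 12]. Entropy methods give Markov properties across hyperplanes [Goldstein, Kuik and Schlijper (1990)], and further sufficient conditions on the distribution are due to Montague and Rajaratnam (2018). On the negative side, von Weizsäcker (1980) gave a counterexample, and Kessler (1985) and Israel (1986) found extremal Gibbs fields on lattices which are not globally Markov.

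Here we take up Matúš's question in this setting and ask what the graph alone decides. Theorem 1 lists the conditional independences valid for all Gibbs fields, for all extremal ones, and, when the degrees are bounded, for all extremal ones with bounded interactions. Theorem 2 concerns possibly unbounded interactions. It shows that one excluded configuration, the ladder, decides whether extremality implies the global property, whether uniqueness does, and whether every interaction has a globally Markov Gibbs field.

The main results concern homogeneous interactions. Theorem 3 constructs an invariant interaction whose unique Gibbs field is finitely dependent and yet not globally Markov. The construction works over a suitable graph for every countable group that is non-amenable or has a free subsemigroup of rank two. We know of no earlier counterexample combining an invariant interaction with uniqueness. Theorem 4 deduces that uniqueness always implies the Markov property across invariant separators exactly when the group is amenable. The case of translation-invariant interactions on $\mathbb Z^d$ with non-periodic separators is not settled here.

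**2. Graph-theoretic preliminaries.** Throughout, $G=(N,E)$ is a simple, countable, locally finite graph. The boundary $\partial I$ of $I\subset N$ consists of the vertices outside $I$ with a neighbour in $I$, and $\bar I=I\cup\partial I$. A set $K$ separates $I$ from $J$ if every path from $I$ to $J$ meets $K$. Following Matúš (1992), let $\mathcal R(N)$ be the class of all $(ij|K)$ with $i\ne j$ and $K\subset N-\{i,j\}$. The set $K$ may be infinite.

A *ray* is a one-way infinite path without repeated vertices. Two rays are *apart* if they are disjoint and no edge joins them. They form a *ladder* if they are apart and no finite set separates one from the other.

Given $p=(p_e)_{e\in E}$ with $0<p_e<1$, let $P_p$ declare the edges open independently with these probabilities. Put

$$\tau_p(ij|K)=\inf_{F\subset K,\ F\text{ finite}}P_p(\text{an open path avoiding }F\text{ joins }i\text{ to }j).$$

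We need four subsets of $\mathcal R(N)$:

$$\begin{aligned}
\mathcal K_g(G)&=\{(ij|K);\ K\text{ separates }i\text{ from }j\},\\
\mathcal K_b(G)&=\{(ij|K);\ \tau_p(ij|K)=0\text{ for every constant }p\in(0,1)\},\\
\mathcal K_f(G)&=\{(ij|K);\ \text{a finite subset of }K\text{ separates }i\text{ from }j\},\\
\mathcal K_c(G)&=\{(ij|K)\in\mathcal K_g(G);\ i\text{ or }j\text{ lies in a finite component of }G-K\}.
\end{aligned}$$

They satisfy $\mathcal K_c\subset\mathcal K_f\subset\mathcal K_b\subset\mathcal K_g$.

LEMMA 1. (a) $\mathcal K_c(G)=\mathcal K_g(G)$ if and only if no two rays of $G$ are apart.

(b) $\mathcal K_f(G)=\mathcal K_g(G)$ if and only if $G$ has no ladder.

PROOF. Suppose that two rays starting at $i$ and $j$ are apart, and let $K$ be the complement of their union. Then $(ij|K)\in\mathcal K_g-\mathcal K_c$. If the rays form a ladder, then also $(ij|K)\notin\mathcal K_f$. Since every infinite component of $G-K$ contains a ray, (a) follows.

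Now let $(ij|K)\in\mathcal K_g-\mathcal K_f$. Let $I$ be the component of $i$ in $G-K$, and $J$ the component of $j$ in $G-\bar I$. No edge joins $I$ to $J$. The set $\partial J\subset\partial I\subset K$ separates $i$ from $j$, so it is infinite.

Attach the vertices of $\partial J$ as leaves to a spanning tree of $I$ rooted at $i$. By local finiteness this tree has a ray $R\subset I$ from $i$, each vertex of which has infinitely many descendants in $\partial J$. Choose distinct $k_n\in\partial J$ such that $k_n$ descends from the $n$-th vertex of $R$. The tree paths from $R$ to $k_n$ eventually avoid any given finite set. The same argument, applied to $J$ and $\{k_n\}$, gives a ray $R'\subset J$ joined in this way to a subsequence of $(k_n)$. Hence $R$ and $R'$ form a ladder. Q.E.D.

**3. Conditional independence in Gibbs fields.** Each vertex $i$ has a finite state space $X_i$. An *interaction* over $G$ is a family of strictly positive functions $\varphi_C(x_C)$, called factors, indexed by the nonempty complete subsets $C$ of $N$. It is *bounded* if the numbers $|X_i|$ and $|\log\varphi_C|$ have a common bound.

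For finite $\Lambda\subset N$, let $\gamma_\Lambda(\cdot|x)$ be the distribution on configurations equal to $x$ outside $\Lambda$ which is proportional to $\prod_{C\cap\Lambda\neq\emptyset}\varphi_C$. A system $\xi=(\xi_i)_{i\in N}$ is a *Gibbs field* if $\gamma_\Lambda(\cdot|\xi)$ is its conditional distribution given $\xi_{N-\Lambda}$, for every finite $\Lambda$. Fields with the same distribution are identified.

We use two standard facts [Georgii (1988), Chapters 4 and 7]. Let finite sets $\Lambda_n$ increase to $N$.

(G1) The Gibbs distributions of an interaction form a nonempty compact convex set, which contains all weak limit points of $\gamma_{\Lambda_n}(\cdot|x)$.

(G2) If $\mu$ is extremal in this set, then $\gamma_{\Lambda_n}(\cdot|x)\to\mu$ for $\mu$-almost all $x$.

We write $[\xi]$ for the set of $(ij|K)\in\mathcal R(N)$ such that $\xi_i$ and $\xi_j$ are conditionally independent given $\xi_K$. All our counterexamples use the following observation: under conditional independence, $\xi_K$ predicts a function of $\xi_i$ at least as well as $\xi_j$ does.

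LEMMA 2. Let $(ij|K)\in[\xi]$, and let $A$ and $B$ be functions of $\xi_i$ and $\xi_j$, respectively. Then $P(A=B)\le P(A=h(\xi_K))$ for some measurable $h$.

PROOF. We have

$$P(A=B|\xi_K)=\sum_aP(A=a|\xi_K)P(B=a|\xi_K)\le\max_aP(A=a|\xi_K).$$

Let $h$ select a maximizing value. Q.E.D.

The next proof combines the expansion of Edwards and Sokal (1988) with an exchange of two copies, as in van den Berg (1993).

LEMMA 3. If $\xi$ is an extremal Gibbs field, then $\mathcal K_f(G)\subset[\xi]$. If moreover the interaction and the degrees of $G$ are bounded, then $\mathcal K_b(G)\subset[\xi]$.

PROOF. Normalize the factors so that $\min\varphi_C=1$. Fix $(ij|K)$, a finite $F\subset K$, and a finite $\Lambda\supset F\cup\{i,j\}$. Put $\Delta=\Lambda-F$. Let $f$ and $g$ be indicator functions of the states at $i$ and $j$, respectively. For independent samples $\eta,\eta'$ from $\gamma_\Delta(\cdot|x)$,

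$$2\operatorname{Cov}(f,g)=\mathbb E\,[(f(\eta)-f(\eta'))(g(\eta)-g(\eta'))].\tag{1}$$

Put $\psi_C=\varphi_C(\eta)\varphi_C(\eta')$. Given the samples, mark each complete set $C$ meeting $\Delta$ independently with probability $1-1/\psi_C$. Given the marks, the distribution of $(\eta,\eta')$ is proportional to $\prod_{C\text{ marked}}(\psi_C-1)$.

Let $U$ be the set of vertices reached from $i$ by paths in $\Delta$ whose edges lie in marked sets. For marked $C$, the set $C\cap\Delta$ is contained in $U$ or disjoint from it. Also $\eta=\eta'$ outside $\Delta$. Exchanging $\eta_U$ and $\eta'_U$ therefore preserves the conditional distribution. When $j\notin U$, it changes the sign of the product in (1). Hence

$$|\operatorname{Cov}(f,g)|\le P(j\in U).$$

The right side is zero if $F$ separates $i$ from $j$.

In the bounded case, the marks are dominated by independent marks of some constant probability $r<1$. Realize such a mark on a complete set with $m\geq1$ edges by tossing one coin of success probability $r^{1/m}$ for each edge and requiring all of them to succeed. Call an edge open if at least one of its coins succeeds. Both $m$ and the number of coins on an edge are bounded. So the edges are open independently, with probabilities at most some $p<1$ not depending on $F,\Lambda,x$. Thus $P(j\in U)\le\tau_p(ij|F)$.

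Conditioning $\gamma_\Lambda$ on the states in $F$ gives $\gamma_\Delta$. By (G2) and the positivity of cylinder probabilities, the same bounds therefore hold for $\operatorname{Cov}(f,g|\xi_F)$. Let $F$ increase to $K$ and apply martingale convergence. Q.E.D.

The percolation condition has a converse.

LEMMA 4. Suppose that $\tau=\tau_p(ij|K)>0$, where $p$ need not be constant, and put $\lambda_e=4p_e/(1-p_e)$. There is an interaction with four states per vertex and only edge factors, $1\le\varphi_e\le1+\lambda_e$, which has an extremal Gibbs field $\xi$ with $(ij|K)\notin[\xi]$.

PROOF. Choose finite sets $\Lambda_0=\{i,j\},\Lambda_1,\dots$ exhausting $N$, with $\bar\Lambda_n\subset\Lambda_{n+1}$. Let $B_n$ be the event that some two vertices of $\partial\Lambda_n$ are joined by an open path in $N-\Lambda_n$ but by none in $\Lambda_{n+1}-\Lambda_n$. Since $\partial\Lambda_n$ is finite, we can choose each $\Lambda_{n+1}$ so large that $P_p(B_n)\le\tau2^{-n-2}$. Call $\Lambda_0$ and the sets $\Lambda_{n+1}-\Lambda_n$ *layers*. Every edge lies in a layer or joins consecutive layers.

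The state at $v$ is $(y_v,z_v)\in\mathbb F_2^2$. Assign equations to each edge $uv$ as follows.

- If $u,v$ are in the same layer, assign $y_u=y_v$. If in addition $u,v\notin K$, assign also $z_u=z_v$.
- If $v$ is in a later layer than $u$ and $u,v\notin K$, assign $z_u+z_v=y_v$.

Let $\varphi_e=1+\lambda_e$ when all equations of $e$ hold, and $\varphi_e=1$ otherwise.

Adding $1$ to $y$ on $\Lambda_{n+1}-\Lambda_n$ and to $z$ on $\Lambda_n-K$ preserves every factor. This map changes finitely many coordinates, so it preserves every Gibbs distribution. Letting $n\to\infty$, we see that every Gibbs distribution is invariant under adding $1$ to $z$ on $N-K$. Thus in every Gibbs field $z_i$ is uniform and independent of $\xi_K$. By Lemma 2 it remains to find an extremal one with $P(z_i=z_j)>1/2$.

Expand the product defining $\gamma_{\Lambda_n}(\cdot|0)$. This represents it as a mixture over sets $\omega$ of edges meeting $\Lambda_n$. Given $\omega$, the configuration is uniform on the vector space $S(\omega)$ of solutions to the equations of $\omega$ that vanish outside $\Lambda_n$. The weight of $\omega$ is $|S(\omega)|\prod_{e\in\omega}\lambda_e$.

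Adding an edge divides $|S(\omega)|$ by at most $4$. So $e$ belongs to $\omega$ with conditional probability at least $\lambda_e/(\lambda_e+4)=p_e$, whatever the other edges do. Hence $\omega$ stochastically dominates $P_p$ on these edges. The event $A$ that $z_i+z_j$ vanishes on $S(\omega)$ is increasing, and therefore

$$\gamma_{\Lambda_n}(z_i=z_j|0)\ge\tfrac12+\tfrac12P_p(A).$$

With $P_p$-probability at least $\tau/2$, no $B_m$ occurs and an open path avoiding $K\cap\bar\Lambda_n$ joins $i$ to $j$. In that case take a solution and sum $z_u+z_v$ over the edges of the path. Edges not meeting $\Lambda_n$ and edges within a layer contribute zero.

The other edges come in pairs, as the first and last edges of an excursion from some $\Lambda_m$, $m\le n$. Such a pair contributes $y_v+y_{v'}$, where $v,v'\in\partial\Lambda_m$ are joined by an open path in $N-\Lambda_m$. For $m=n$ both terms vanish. For $m<n$ they are equal, because $B_m$ does not occur. Thus $z_i=z_j$, and $P_p(A)\ge\tau/2$.

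By (G1), some Gibbs field has $P(z_i=z_j)\ge1/2+\tau/4$. The maximum of this continuous affine functional is attained at an extremal one. Q.E.D.

**4. The Markov properties.** Every Gibbs field is locally Markov, that is, $\xi_i$ is independent of $\xi_{N-\bar i}$ given $\xi_{\partial i}$. For the global property we keep the formulation of Matúš (1992).

DEFINITION. A field $\xi$ is *globally Markov* if $\mathcal K_g(G)\subset[\xi]$. It is *Markov across* $K$ if $(ij|K)\in[\xi]$ for all $i,j\notin K$ separated by $K$.

The first notion agrees with the usual one for arbitrary separated sets $I$ and $J$. Indeed, conditional independence need only be checked for finite subsets of $I$ and $J$. For these, the induction in Lemma 3 of Matúš (1992) applies also when $K$ is infinite.

THEOREM 1. Let $(ij|K)\in\mathcal R(N)$.

(a) It belongs to $[\xi]$ for all Gibbs fields over $G$ if and only if it belongs to $\mathcal K_c(G)$.

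(b) It belongs to $[\xi]$ for all extremal Gibbs fields over $G$ if and only if it belongs to $\mathcal K_f(G)$.

(c) If $G$ has bounded degrees, it belongs to $[\xi]$ for all extremal Gibbs fields of bounded interactions if and only if it belongs to $\mathcal K_b(G)$.

PROOF. Part (c) and the sufficiency in (b) follow from Lemmas 3 and 4. If $(ij|K)\notin\mathcal K_f$, choose $p$ with $\prod_ep_e>0$. Then $\tau_p(ij|K)\ge\prod_ep_e$, and Lemma 4 completes (b).

In (a), sufficiency follows from the defining equation of a Gibbs field, applied to the finite component. For necessity we may assume by (b) that $i$ and $j$ lie in different infinite components of $G-K$. Repeat the expansion of Lemma 4 without the variables $y$, assigning $z_u=z_v$ to every edge of $G-K$ and taking $\prod_ep_e>0$. When all edges are open, $z_i=z_j=0$ is forced. So some Gibbs field has $P(z_i=z_j)>1/2$. Average its distribution with its image under adding $1$ to $z$ on $N-K$, and apply Lemma 2. Q.E.D.

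COROLLARY. All Gibbs fields over $G$ are globally Markov if and only if no two rays of $G$ are apart. If the degrees are bounded, all extremal Gibbs fields of bounded interactions are globally Markov if and only if $\mathcal K_b(G)=\mathcal K_g(G)$.

Thus positivity replaces the two edges in Matúš's theorem by two rays. Extremality and uniqueness both replace them by a ladder.

THEOREM 2. The following statements, in which interactions need not be bounded, are equivalent.

(a) $G$ has no ladder.

(b) Every extremal Gibbs field over $G$ is globally Markov.

(c) Every interaction over $G$ has a globally Markov Gibbs field.

(d) Whenever an interaction over $G$ has only one Gibbs field, that field is globally Markov.

PROOF. Lemmas 1 and 3 give (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c)$\Rightarrow$(d) is immediate from (G1). We disprove (d) for a graph with a ladder $R,R'$.

Let $i_0,j_0$ be the initial vertices of the rays. Choose inductively disjoint paths $Q_1,Q_2,\dots$, where $Q_n$ joins $i_n\in R$ to $j_n\in R'$ and otherwise avoids both rays. We can arrange that $i_0,i_1,\dots$ are distinct and occur in this order on $R$, and likewise $j_0,j_1,\dots$ on $R'$.

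The state of a vertex is a list of registers, possibly empty. For $n\ge1$, *block* $n$ consists of

- an $a$-register with values in $\mathbb F_2$ at each vertex of $R$ from $i_{n-1}$ to $i_n$ inclusive;
- a $b$-register with values in $\mathbb F_2$ at each vertex of $R'$ from $j_{n-1}$ to $j_n$ inclusive;
- an $s$-register with values in the disjoint union $\mathbb F_2\cup\mathbb F_2^2$ at each vertex of $Q_n$.

Let $x_n=(a_n,b_n)$ be the values of the $a$- and $b$-registers of block $n$ at $i_{n-1}$ and $j_{n-1}$. Call $x_n$ *matched* if $a_n=b_n$.

The rules of block $n$ require its registers of the same kind to agree at consecutive vertices. There is one further rule at each of $i_n$ and $j_n$. In the table, $a,b,s$ are the registers of block $n$ at the vertex concerned.

| | rule at $i_n$ | rule at $j_n$ |
|---|---|---|
| $s\in\mathbb F_2$ | $a=a_{n+1}+s$ | $b=b_{n+1}+s$ |
| $s=(c,r)\in\mathbb F_2^2$ | $a_{n+1}=c,\ a=r$ | $b_{n+1}=c+1,\ b=r$ |

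Each rule contributes the factor $1$ if satisfied and $\varepsilon_n>0$ otherwise. There is an additional factor $w_n>0$ when the $s$-register at $i_n$ lies in $\mathbb F_2^2$. This defines an interaction over $G$.

If $x_{n+1}$ is matched, exactly two configurations of block $n$ satisfy all its rules. They have weight $1$ and give the two matched values of $x_n$. If $x_{n+1}$ is unmatched, there are four such configurations. Two have weight $1$. The other two have weight $w_n$ and give the two matched values of $x_n$.

Let $W_n(y,x_{n+1})$ be the weight of a configuration $y$ of block $n$. Let $Z_n(x_{n+1})$ be the total weight of blocks $1,\dots,n$, with $Z_0=1$. In any Gibbs field, given the later blocks, the blocks $n,n-1,\dots,1$ form a Markov chain with kernels

$$P_m(y|x_{m+1})=W_m(y,x_{m+1})\,Z_{m-1}(x_m)/Z_m(x_{m+1}).$$

Adding $1$ to all values $a,b,c,r$ preserves the factors, so $Z_m(0,0)=Z_m(1,1)$. Put $\delta_n=2^{-n-3}$. Choosing inductively first $w_n$ large and then $\varepsilon_n$ small, we obtain the following estimates in total variation.

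(i) For every $x_{n+1}$, the distribution of $x_n$ under $P_n$ is within $\delta_n$ of the uniform distribution on the matched values.

(ii) For matched $x_{n+1}$, the kernel $P_n$ is within $\delta_n$ of the uniform distribution on the two configurations satisfying the rules.

By (i), the distributions of $x_n$ in two Gibbs fields differ by at most $2\delta_n$. The same then holds for the distributions of blocks $1,\dots,n-1$. Hence the Gibbs field $\xi$ is unique.

Compare it with the ideal field in which all rules hold, the values $a_n=b_n$ are independent and uniform, and the $s$-registers of block $n$ equal $a_n+a_{n+1}$. Start the chain from $x_n$ using (i), and couple its steps using (ii). All finite-dimensional distributions of the two fields, and hence their full distributions, are then within $\sum\delta_n=1/8$.

The set $K=N-(R\cup R')$ carries only $s$-registers, and in the ideal field $a_1$ is independent of all of these. In $\xi$, therefore, $P(a_1=b_1)\ge7/8$, whereas $P(a_1=h(\xi_K))\le5/8$ for every $h$. By Lemma 2, $(i_0j_0|K)\in\mathcal K_g(G)-[\xi]$. Q.E.D.

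**5. Invariant interactions.** The last example depends on weights that change along the ladder. We now require homogeneity.

Let $\Gamma$ be a countable group with identity $o$. A *$\Gamma$-graph* is a locally finite graph on $\Gamma\times T$, with $T$ finite, which is preserved by left multiplication. An interaction over it is *invariant* if its state spaces and factors are preserved as well. Invariant interactions are bounded. A field is *finitely dependent* if, for some finite $W\subset\Gamma$ containing $o$, its restrictions to $A\times T$ and $B\times T$ are independent whenever $AW\cap BW=\emptyset$.

Call a nonempty set $D\subset\Gamma$ *expanding* if there is a finite $W\subset\Gamma$ such that

$$|FW\cap D|\ge4|F|\qquad\text{for all finite }F\subset D.\tag{2}$$

By Følner's criterion, and on passing to a power of $W$, the group $\Gamma$ itself is expanding exactly when it is non-amenable. A free subsemigroup on two generators is expanding too: take for $W$ the four words of length two.

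THEOREM 3. Suppose that $\Gamma$ has an expanding subset. Then some $\Gamma$-graph carries an invariant interaction which has exactly one Gibbs field, and this field is finitely dependent and not globally Markov. If $\Gamma$ is non-amenable, the field can be chosen not to be Markov across an invariant set.

PROOF. Translating $D$ and enlarging $W$, we may assume that $o\in D$ and $o\in W=W^{-1}$. In the non-amenable case take $D=\Gamma$. Put $k=|W|$, and let $q$ be a prime, to be chosen large.

*The interaction.* Each site $v\in\Gamma$ has nine variables, which are the vertices of the graph:

$$a_v,b_v\in\mathbb F_q,\qquad L_v=(L_{v,w})_{w\in vW}\in(\mathbb F_q^2)^k,\qquad c_v,c'_v,u_v^1,u_v^2,u_v^3,u_v^4\in\mathbb F_q^2.$$

We call the last seven *auxiliary*. Each site also has six equations:

$$\begin{aligned}
c_v&=\sum_{w\in vW}a_wL_{v,w},&\qquad u_v^1-u_v^4&=a_vc_v,&\qquad u_v^2-u_v^1&=-a_vc'_v,\\
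c'_v&=\sum_{w\in vW}b_wL_{v,w},& u_v^3-u_v^2&=b_vc'_v,& u_v^4-u_v^3&=-b_vc_v.
\end{aligned}\tag{3}$$

Two variables are adjacent if they occur in a common equation. The *residual* of an equation is its left side minus its right side. Let $\nu$ be the distribution on $\mathbb F_q^2$ with $\nu(0)=1-1/q$ and equal masses elsewhere. Each equation contributes the factor $\nu(\text{residual})$. This is an invariant interaction over a $\Gamma$-graph.

*Uniqueness.* Put $d_v=a_v-b_v$. The residuals of the four equations containing $u$ have the sum

$$-d_v(c_v-c'_v).\tag{4}$$

Fix $a$ and $b$. The auxiliary variables at $v$ are then parametrized bijectively by $L_v$, any one of the $u_v^l$, and the six residuals, subject only to (4). Let $\nu^{*4}$ be the fourfold convolution of $\nu$, and put $\alpha=\nu^{*4}(0)\ge(1-1/q)^4$.

Sum the product of the six factors at $v$ over the auxiliary variables at $v$. The result is

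$$q^{2k+2}\,\mathbb E\,\nu^{*4}\big(-d_v(c_v-c'_v)\big),$$

where $L_v$ is uniform and the residuals of the equations for $c_v,c'_v$ have distribution $\nu$, all independently. If $d_v=0$, the expectation is $\alpha$. If $d_v\ne0$, then $c_v-c'_v$ contains the independent uniform summand $d_vL_{v,v}$, so the expectation is $q^{-2}$.

The sum therefore depends on $d_v$ alone. Up to a constant, the product of the factors at $v$ equals

$$\pi(d_v)\,Q_v(\text{auxiliary variables at }v\mid a_{vW},b_{vW}).\tag{5}$$

Here $Q_v$ is a probability kernel, and $\pi$ is the distribution on $\mathbb F_q$ proportional to $\alpha$ at zero and to $q^{-2}$ elsewhere.

For finite $A\subset\Gamma$, let $\Lambda$ consist of the variables $a_v,b_v$ for $v\in A$ and the auxiliary variables at the sites of $AW$. The factors meeting $\Lambda$ are exactly those at the sites of $AW$. By (5), under $\gamma_\Lambda(\cdot|x)$ the variables $a_v,d_v$, $v\in A$, are independent, with $a_v$ uniform and $d_v$ distributed as $\pi$. Given these, the auxiliary variables at different sites are independent, with kernels $Q_v$.

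Thus the joint distribution at the sites $v$ with $vW\subset A$ does not depend on $x$. So there is only one Gibbs field $\xi$, and it is obtained by the same two-stage sampling on all of $\Gamma$. Its variables at $v$ use only independent inputs at the sites of $vW$. Hence it is finitely dependent.

*The separator.* Partition the vertices into $I,J,K$ as follows.

| | $I$ | $J$ | $K$ |
|---|---|---|---|
| $v\in D$ | $a_v,\ u_v^1$ | $b_v,\ u_v^3$ | $L_v,\ c_v,\ c'_v,\ u_v^2,\ u_v^4$ |
| $v\notin D$ | $c_v,\ u_v^4$ | $c'_v,\ u_v^2$ | $L_v,\ a_v,\ b_v,\ u_v^1,\ u_v^3$ |

None of the equations (3) contains both a variable of $I$ and a variable of $J$. So $K$ separates $a_o$ from $b_o$. When $D=\Gamma$, the set $K$ is invariant. We have

$$P(a_o\ne b_o)=1-\pi(0)\le1/(q\alpha),$$

which tends to zero as $q\to\infty$. By Lemma 2, it suffices to show that $\sup_hP(a_o=h(\xi_K))\to0$.

*The information in $\xi_K$.* When $d_v=0$, the kernel $Q_v$ makes $L_v$, any one chosen $u_v^l$, and the vector of residuals independent. The first two are uniform. The residual vector has a distribution $\rho$ not depending on $a,b$, and $\rho(0)\ge(1-1/q)^6$.

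We may therefore construct $\xi$ from mutually independent inputs $a_v,d_v,L_v,r_v,t_v,\zeta_v$, $v\in\Gamma$. Here $d_v$ has distribution $\pi$, $r_v$ has distribution $\rho$, and the other inputs are uniform, with $t_v\in\mathbb F_q^2$ and $\zeta_v\in[0,1]$.

- If $d_v=0$, use $L_v$ and the residuals $r_v$. Set $u_v^4=t_v$ if $v\in D$, and $u_v^1=t_v$ otherwise.
- If $d_v\ne0$, sample all auxiliary variables at $v$ afresh from $Q_v$, using $\zeta_v$.

From now on $L_v$ denotes the input. Let $\mathcal F$ be the $\sigma$-field generated by all inputs other than $a$.

Call $v$ *faulty* if $d_v\ne0$ or $r_v\ne0$. Sites are faulty independently, with a probability $\theta\le6/q+1/(q\alpha)$. Call $v$ *regular* if $vW$ contains no faulty site. At a regular site, (3) gives

$$c_v=c'_v=\ell_v(a):=\sum_{w\in vW}a_wL_{v,w},\qquad u_v^2=u_v^4,\qquad u_v^1=u_v^3.$$

In particular, the two variables $u_v^l$ lying in $K$ both equal $t_v$. At any site $v$, all variables are determined by $\mathcal F$ and $a_{vW}$.

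Let $Z$ be the union of the sets $vW^2$ over faulty $v$. It contains $vW$ for every irregular $v$, and it is independent of $L$. Given $\mathcal F$, the system $\xi_K$ is thus a function of the following linear forms in $a$:

$$a_w\quad(w\in Z\text{ or }w\notin D),\qquad\text{the two coordinates of }\ell_v(a)\quad(v\in D).\tag{6}$$

Let $H\in\mathcal F$ be the event that the form $a_o$ is a finite linear combination of the forms (6). Outside $H$, and given $\mathcal F$, the uniform variable $a_o$ is independent of every finite family of these forms, hence of all of them. Consequently

$$P(a_o=h(\xi_K))\le P(H)+1/q\qquad\text{for every }h.\tag{7}$$

*The probability of $H$.* First, $P(o\in Z)\le k^2\theta$. Suppose that $H$ occurs and $o\notin Z$. Comparing coefficients gives a finite $F\subset D$ and nonzero linear forms $\lambda_v$ on $\mathbb F_q^2$, $v\in F$, such that

$$\sum_{v\in F\cap wW}\lambda_v(L_{v,w})=\mathbf 1_{\{w=o\}}\qquad\text{for all }w\in D-Z.\tag{8}$$

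In particular $F$ meets $W$. Link two sites $v,v'$ when $vW\cap v'W\ne\emptyset$. The sites occurring in any one equation (8) are pairwise linked. So (8) remains true if $F$ is replaced by its connected component containing $F\cap W$.

We may thus assume that $F$ is connected and meets $W$. Each site has at most $k^2$ links, and a connected set of size $m$ is traced by a walk of $2(m-1)$ steps from any of its points. Hence there are at most $k^{5m}$ such sets of size $m$.

Fix one of them. If $|FW\cap Z|\ge m$, then at least $m/k^2$ sites of $FW^3$ are faulty. This has probability at most $2^{k^3m}\theta^{m/k^2}$.

Otherwise, by (2), the set $(FW\cap D)-Z$ has at least $3m$ points. Given $Z$ and a fixed choice of the $\lambda_v$, the left sides of (8) at these points are independent and uniform in $\mathbb F_q$, because they are nonzero linear forms in disjoint sets of entries of $L$. So (8) has conditional probability at most $q^{-3m}$. There are fewer than $q^{2m}$ choices of the $\lambda_v$. Altogether,

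$$P(H)\le k^2\theta+\sum_{m\ge1}k^{5m}\Big(2^{k^3m}\theta^{m/k^2}+q^{-m}\Big).$$

As $q\to\infty$, the number $k$ stays fixed and $\theta\to0$. Hence $P(H)\to0$, and (7) completes the proof. Q.E.D.

For amenable groups the failure cannot occur across an invariant set. The proof adapts the entropy argument known for hyperplanes [cf. Goldstein, Kuik and Schlijper (1990)].

THEOREM 4. For a countable group $\Gamma$ the following statements are equivalent.

(a) $\Gamma$ is amenable.

(b) For every invariant interaction over any $\Gamma$-graph and every invariant set $K$ of vertices, some Gibbs field is Markov across $K$.

(c) Whenever an invariant interaction over a $\Gamma$-graph has only one Gibbs field, that field is Markov across every invariant set.

PROOF. The implication (b)$\Rightarrow$(c) is immediate, and (c)$\Rightarrow$(a) follows from Theorem 3. Assume (a), and let $(F_n)$ be a Følner sequence. Write $h(\mu)$ for the entropy per site of an invariant distribution $\mu$. We use two known results.

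The first is the variational principle for countable amenable groups [see Barbieri, Gómez, Marcus and Taati (2020), Theorem 1.2, with trivial environment]. An invariant $\mu$ is Gibbs if and only if it maximizes, among invariant distributions,

$$h(\mu)+\sum_{t\in T}\ \sum_{C\ni(o,t)}|C|^{-1}\int\log\varphi_C\,d\mu.\tag{9}$$

The second is the addition formula [Ward and Zhang (1992)]. If $\mu_K$ is the marginal of $\mu$ on the invariant set $K$, then

$$h(\mu)=h(\mu_K)+\lim_n|F_n|^{-1}H_\mu(\xi_{F_n\times T}\mid\xi_K),\tag{10}$$

where $H_\mu$ denotes conditional Shannon entropy.

By amenability and (G1) there is an invariant Gibbs distribution $\mu$. Define $\mu'$ by first sampling $\xi_K$ from $\mu_K$ and then sampling the components of $G-K$ independently, each from its conditional distribution under $\mu$ given $\xi_K$. The group permutes the components, so $\mu'$ is invariant. By construction it is Markov across $K$.

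A complete set meets at most one component of $G-K$. Hence the integrals in (9) are the same for $\mu$ and $\mu'$. The conditional entropy in (10) is at most the sum of the conditional entropies of the parts lying in the separate components. This sum is the same for both distributions, and for $\mu'$ equality holds. Thus $h(\mu')\ge h(\mu)$. So $\mu'$ also maximizes (9), and it is Gibbs. Q.E.D.

**6. Remarks.** The classes in Theorem 1 differ already for familiar graphs. Trees have no ladder, so $\mathcal K_f=\mathcal K_g$ for them, although $\mathcal K_c\neq\mathcal K_g$ for $\mathbb Z$. The strip $\mathbb Z\times\{1,2,3\}$ has a ladder, but its percolation clusters are finite for every constant $p<1$. Thus $\mathcal K_f\ne\mathcal K_b=\mathcal K_g$ there, and unbounded interactions are necessary in Theorem 2.

The invariance of $K$ cannot be dropped from Theorem 4. Every finitely generated solvable group of exponential growth contains a free subsemigroup of rank two [Rosenblatt (1974)]. Theorem 3 therefore applies to many amenable groups, including the lamplighter group. In its examples the boundary condition has no influence at all beyond a fixed distance. Over general graphs, then, no rate of decay of the influence of a distant boundary can replace Dobrushin's condition.

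The graph in Theorem 3 can be made vertex-transitive. Choose $m$ and $g_1,\dots,g_9\in\mathbb Z_m$ such that the differences $g_t-g_{t'}$, $t\ne t'$, are nonzero and distinct. Take $m$ non-interacting copies of the model, and put the variable of type $t$ at site $v$ of copy $r$ on the vertex $(v,r+g_t)$ of $\Gamma\times\mathbb Z_m$. Join two vertices when they hold variables occurring in a common equation. The interaction is invariant under $\Gamma\times\mathbb Z_m$, and its only Gibbs field consists of independent copies of $\xi$. No type occurs in both $I$ and $J$, so the positions of these two sets in copy $0$ are disjoint and non-adjacent. The remaining vertices reveal only $\xi_K$ about that copy, so Lemma 2 applies as before.

Several ingredients of the constructions come from other subjects. Certifying an inequality by a short witness, as in Theorem 2, and testing equality by a random linear map, as in Theorem 3, are standard in communication complexity [Kushilevitz and Nisan (1997)]. The estimate of $P(H)$ is a first-moment argument of the kind used for expander codes. The failure of dimension counting for local linear equations over non-amenable groups goes back to Ornstein and Weiss (1987); see also Bartholdi (2019).

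Groups of subexponential growth have no expanding subset. For translation-invariant interactions on $\mathbb Z^d$, Theorem 4 applied to subgroups of finite index shows that a unique Gibbs field is Markov across every periodic set. We do not know whether it must be Markov across all other sets.

**References**

ALBEVERIO, S., HØEGH-KROHN, R., OLSEN, G. (1981) The global Markov property for lattice systems. *J. Multivariate Anal.* **11** 599–607.

BARBIERI, S., GÓMEZ, R., MARCUS, B., TAATI, S. (2020) Equivalence of relative Gibbs and relative equilibrium measures for actions of countable amenable groups. *Nonlinearity* **33** 2409–2454.

BARTHOLDI, L. (2019) Amenability of groups is characterized by Myhill's theorem (with an appendix by D. Kielak). *J. Eur. Math. Soc.* **21** 3191–3197.

VAN DEN BERG, J. (1993) A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Commun. Math. Phys.* **152** 161–166.

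EDWARDS, R.G., SOKAL, A.D. (1988) Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* **38** 2009–2012.

FÖLLMER, H. (1980) On the global Markov property. In *Quantum Fields – Algebras, Processes*, 293–302, Springer: Vienna.

GEORGII, H.-O. (1988) *Gibbs Measures and Phase Transitions.* De Gruyter: Berlin.

GOLDSTEIN, S. (1980) Remarks on the global Markov property. *Commun. Math. Phys.* **74** 223–234.

GOLDSTEIN, S., KUIK, R., SCHLIJPER, A.G. (1990) Entropy and global Markov properties. *Commun. Math. Phys.* **126** 469–482.

ISRAEL, R.B. (1986) Some examples concerning the global Markov property. *Commun. Math. Phys.* **105** 669–673.

KESSLER, C. (1985) Examples of extremal lattice fields without the global Markov property. *Publ. Res. Inst. Math. Sci.* **21** 877–888.

KUSHILEVITZ, E., NISAN, N. (1997) *Communication Complexity.* Cambridge University Press: Cambridge.

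MATÚŠ, F. (1992) On equivalence of Markov properties over undirected graphs. *J. Appl. Prob.* **29** 745–749.

MONTAGUE, D., RAJARATNAM, B. (2018) Graphical Markov models for infinitely many variables. *Trans. Amer. Math. Soc.* **370**; arXiv:1501.07878.

ORNSTEIN, D.S., WEISS, B. (1987) Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.* **48** 1–141.

ROSENBLATT, J.M. (1974) Invariant measures and growth conditions. *Trans. Amer. Math. Soc.* **193** 33–53.

WARD, T., ZHANG, Q. (1992) The Abramov–Rokhlin entropy addition formula for amenable group actions. *Monatsh. Math.* **114** 317–329.

VON WEIZSÄCKER, H. (1980) A simple example concerning the global Markov property of lattice random fields. In *Abstracta, Eighth Winter School on Abstract Analysis*, Czechoslovak Academy of Sciences: Prague.
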